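# Sharp Convergence Thresholds for Reweighted Sum-Product on General Discrete Models

Claude

*Autonomous unpublished manuscript*

**Abstract**

Reweighted sum-product algorithms approximate the marginals of a Markov random field by passing messages along weighted edges. Roosta, Wainwright and Sastry proved that the parallel updates converge when a certain non-negative matrix has spectral radius below one. We improve their result, for the same undamped updates and for arbitrary finite alphabets. We first give a contraction condition that contains theirs and exploits the sign of the reverse message. An entropy argument then yields convergence up to the exact threshold for uniqueness of fixed points when individual edges are weak. It also applies to arbitrarily strong edges. For interaction strength $\Delta$, the largest weighted degree that guarantees convergence is exactly $1+\coth(\Delta/4)$ when $\Delta\le 2\log(7/5)$, and is $1+(1+o(1))(\log\Delta)/\Delta$ as $\Delta\to\infty$. The spectral radius condition certifies only $\coth(\Delta/4)-1$, which tends to zero exponentially fast.

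**Keywords:** Markov random fields; belief propagation; reweighted sum-product; convergence thresholds; data processing inequality.

## 1 Introduction

Computing the marginals of a Markov random field is a basic task in signal processing and statistics, and it is intractable on general graphs. The sum-product algorithm, or belief propagation, approximates them by seeking a stationary point of the Bethe free energy [4]. Tatikonda and Jordan [5] related its convergence to Gibbs measures on the computation tree. Ihler et al. [6] and Mooij and Kappen [7] obtained conditions by contraction, and Koehler [8] went beyond these for ferromagnetic models with a special initialization. Heskes [9] and Watanabe and Fukumizu [10] studied uniqueness of fixed points through convexity.

Reweighted algorithms [2, 3] attach a weight to each edge. Suitable weights make the free energy convex [2, 11], but convexity does not imply that the updates converge. Convergence can be enforced by changing the updates [13–15]. For weights arising from monotonic chains, it can also be enforced by changing their order [16, 17]. For the original parallel updates, the best general guarantee that we know of is the spectral radius condition of Roosta, Wainwright and Sastry [1]. Liu et al. [12] proved a condition of the same type for a binary variant.

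This paper makes three contributions, all concerning the original parallel updates.

- Theorem 2 is a contraction condition that is implied by the condition of [1], including its dependence on observations. It strictly improves the observation-free bound on every regular graph of degree at least three with a common weight below one.
- Theorem 5 replaces contraction by an entropy balance. Under a side condition that is quadratic in the edge strengths, it gives the optimal criterion on every graph. A second side condition covers strong edges.
- Theorem 7 determines the worst-case threshold on the weighted degree, exactly for weak interactions and to leading order for strong ones. In particular, a bound $d$ on the weighted degrees ensures convergence for all potentials and alphabets if and only if $d\le1$.

Section 2 fixes notation and recalls the result of [1]. Section 3 proves the convergence conditions, Section 4 establishes their sharpness, and Section 5 lists what remains open. Auxiliary proofs appear in the appendices.

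## 2 Background

### 2.1 Graphical models

Let $G=(V,E)$ be a finite simple graph, and let $N(t)$ be the set of neighbors of $t$. Each node $s$ carries a variable in a finite set $\mathcal X_s$, and

$$p(x)\propto\exp\Big\{\sum_{s\in V}\theta_s(x_s)+\sum_{(s,t)\in E}\theta_{st}(x_s,x_t)\Big\}$$

with real-valued potentials. Fix edge weights $\rho_{st}\in(0,1]$ and put $\vartheta_{st}=\theta_{st}/\rho_{st}$. The *weighted degree* of $t$ is $d_t=\sum_{s\in N(t)}\rho_{st}$. The *strength* of an edge is

$$\Delta_{st}=\max_{i,j,k,l}\{\vartheta_{st}(i,k)+\vartheta_{st}(j,l)-\vartheta_{st}(i,l)-\vartheta_{st}(j,k)\},$$

and we write $\kappa_{st}=\tanh(\Delta_{st}/4)$. For an Ising coupling $Jx_sx_t$ this gives $\kappa_{st}=\tanh(|J|/\rho_{st})$. Throughout, $d$ and $\Delta>0$ are upper bounds on the weighted degrees and the strengths, and $\kappa=\tanh(\Delta/4)$.

We write $\operatorname{osc}f=\max f-\min f$, and $\mathrm{KL}$ for relative entropy. The following facts are classical [19, 20]. A proof is included in Appendix A.

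**Lemma 1.** *Let $(X,Y)$ have a positive joint law whose logarithm has strength at most $\Delta$, and let $K$ be the conditional law of $Y$ given $X$.*

*(a) Any two rows of $K$ are within $\kappa$ in total variation.*

*(b) $\operatorname{Var}\mathbb E[f(Y)\mid X]\le\kappa^2\operatorname{Var}f(Y)$ for all $f$, and likewise with $X$ and $Y$ exchanged.*

*(c) $\mathrm{KL}(\mu'K\|\mu K)\le\kappa^2\,\mathrm{KL}(\mu'\|\mu)$ for all positive distributions $\mu,\mu'$.*

### 2.2 Reweighted sum-product updates

Let $z_{ts}:\mathcal X_s\to\mathbb R$ be the logarithm of the message from $t$ to $s$. Define

$$h_t=\theta_t+\sum_{u\in N(t)}\rho_{ut}z_{ut},\qquad y_{ts}=h_t-z_{st}=\theta_t+\sum_{u\in N(t)}B^t_{su}z_{ut},$$

where $B^t_{su}=\rho_{ut}-\mathbf 1[u=s]$. The algorithm of [2] is the iteration $z^{n+1}=F(z^n)$, with

$$F_{ts}(z)(i)=\log\sum_{k\in\mathcal X_t}\exp\{\vartheta_{st}(i,k)+y_{ts}(k)\}.\tag{1}$$

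Its approximate marginals are $\tau_t\propto e^{h_t}$. Log messages that differ by a constant are identified. We say that the algorithm *converges globally* if it has one fixed point and approaches it from every initialization.

The map $F$ takes values in the compact convex set

$$\mathbb B=\big\{z:\ z_{ts}(i)-z_{ts}(j)\le\max_k[\vartheta_{st}(i,k)-\vartheta_{st}(j,k)]\ \text{ for all }t\to s,\ i,\ j\big\},$$

so a fixed point exists by Brouwer's theorem. Directly from the definition, all $z,z'\in\mathbb B$ and $k\in\mathcal X_t$ satisfy

$$\operatorname{osc}(z_{ts}-z'_{ts})\le\Delta,\qquad\operatorname{osc}(\vartheta_{st}(\cdot,k)-z_{ts})\le\Delta.\tag{2}$$

The derivative of (1) with respect to $y_{ts}$ is the stochastic matrix $P_{ts}(k\mid i)\propto\exp\{\vartheta_{st}(i,k)+y_{ts}(k)\}$.

### 2.3 The spectral radius condition

Let $L_{ts}$ bound the total variation distance between rows of $P_{ts}$, uniformly over $z\in\mathbb B$. By Lemma 1(a) one may take $L_{ts}=\kappa_{ts}$, and strong observations allow smaller values. Let $M$ be the matrix indexed by directed edges whose non-zero entries are

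$$M_{(t\to s),(u\to t)}=L_{ts}\,|B^t_{su}|.$$

The main result of [1] (Theorems 2 and 6 and Corollary 7 there) is that the updates converge if $M$ has spectral radius less than one.

Two conventions need comment. We use the standard coefficient $\rho_{st}-1$ for the reverse message, and the argument of [1] depends only on its absolute value. For non-binary variables, the weight printed in Theorem 6 of [1] bounds single entries of the Jacobian. The recursion in its proof requires a norm bound, so we use the total variation bound above.

## 3 Convergence Analysis

### 3.1 A contraction condition with cancellation

The matrix $M$ discards the negative sign of $B^t_{ss}$. On a large alphabet this sign is not obviously useful, because different edges at $t$ may respond to different states. The next definition measures how much their responses overlap.

Call numbers $L_{ts}\ge0$ and $c\in[0,1]$ *admissible* if the following holds. For every $z\in\mathbb B$, every node $t$, and every choice of states $i_s,j_s\in\mathcal X_s$ for $s\in N(t)$, there are distributions $\nu_s$ on $\mathcal X_t$ such that $\nu_s\ge c\,\nu_{s'}$ for all $s,s'\in N(t)$, and

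$$|P_{ts}f(i_s)-P_{ts}f(j_s)|\le2L_{ts}\,(\mathbb E_{\nu_s}f^2)^{1/2}\quad\text{for all }f.\tag{3}$$

Two choices are always admissible.

1. *The weights $L_{ts}$ of Section 2.3, with $c=0$.* Take $\nu_s$ proportional to $|P_{ts}(\cdot\mid i_s)-P_{ts}(\cdot\mid j_s)|$, or arbitrary if this vanishes.
2. *Any $L_{ts}\ge\kappa_{ts}$, with $c=e^{-2\Delta}$.* Take $\nu_s$ to be the average of the two rows. Then (3) follows from Lemma 1(b), with $X$ uniform on $\{i_s,j_s\}$. Each row is proportional to $\tau_t\exp\{\vartheta_{st}(i,\cdot)-z_{st}\}$, so (2) gives $e^{-\Delta}\tau_t\le\nu_s\le e^{\Delta}\tau_t$.

Given positive numbers $\lambda_{ts}$ on the directed edges, define for $u,v\in N(t)$

$$\Gamma^\pm_{uv}=\sum_{s\in N(t)}\lambda_{ts}L_{ts}^2\,(B^t_{su}B^t_{sv})_\pm,\qquad S^t_{uv}=\Gamma^+_{uv}+\Gamma^-_{uv}-2\min\{\Gamma^-_{uv},\,c\,\Gamma^+_{uv}\},$$

where $(\cdot)_\pm$ denotes the positive or negative part.

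**Theorem 2.** *Let $(L,c)$ be admissible. Suppose that for some $\lambda$ and some $\gamma<1$,*

$$S^t\preceq\gamma^2\operatorname{diag}(\lambda_{ut}:u\in N(t))\quad\text{for every node }t.\tag{4}$$

*Then $F$ contracts $\mathbb B$ by the factor $\gamma$ in the norm $(\sum\lambda_{ts}(\operatorname{osc}z_{ts})^2)^{1/2}$, and the algorithm converges globally. Condition (4) can be satisfied whenever $M$ has spectral radius less than one.*

*Proof.* Fix $z\in\mathbb B$ and a direction $\xi$. Shift each $\xi_{ut}$ by a constant so that $\max|\xi_{ut}|=x_{ut}:=\frac12\operatorname{osc}\xi_{ut}$. The derivative of $F_{ts}$ in direction $\xi$ is $\xi'_{ts}=P_{ts}\sum_uB^t_{su}\xi_{ut}$.

Fix $t$, and let $i_s,j_s$ attain the maximum and minimum of $\xi'_{ts}$. By (3),

$$\sum_s\lambda_{ts}\big(\tfrac12\operatorname{osc}\xi'_{ts}\big)^2\le\sum_s\lambda_{ts}L_{ts}^2\,\mathbb E_{\nu_s}\Big(\sum_uB^t_{su}\xi_{ut}\Big)^2\le\sum_{u,v}x_{ut}x_{vt}\,\|\mu^+_{uv}-\mu^-_{uv}\|_1,$$

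where $\mu^\pm_{uv}=\sum_s\lambda_{ts}L_{ts}^2(B^t_{su}B^t_{sv})_\pm\,\nu_s$ has total mass $\Gamma^\pm_{uv}$.

When both masses are positive, admissibility gives $\mu^+_{uv}/\Gamma^+_{uv}\ge c\,\mu^-_{uv}/\Gamma^-_{uv}$. In all cases, the pointwise minimum of the two measures therefore has mass at least $\min\{\Gamma^-_{uv},c\Gamma^+_{uv}\}$. Hence $\|\mu^+_{uv}-\mu^-_{uv}\|_1\le S^t_{uv}$. Applying (4) and summing over $t$ bounds the norm of the derivative by $\gamma$. Since $\mathbb B$ is convex, $F$ is a contraction on it.

For the last claim, take $\gamma<1$ above the spectral radius of $M$. There are positive vectors $a,b$ with $Ma\le\gamma a$ and $M^Tb\le\gamma b$. Put $\Lambda=\operatorname{diag}(b_e/a_e)$. Cauchy–Schwarz gives $(Mx)_e^2\le\gamma a_e\sum_fM_{ef}x_f^2/a_f$, and so $M^T\Lambda M\preceq\gamma^2\Lambda$. For the first admissible choice, the matrices $S^t$ are the diagonal blocks of $M^T\Lambda M$. □

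**Corollary 3.** *Let $G$ be regular of degree $D\ge2$, with common weight $\rho$, and put $d=D\rho$. The algorithm converges globally at rate $\gamma$ if*

$$\gamma^2:=\kappa^2\max\Big\{(d-1)^2,\ (d+1-2\rho)^2-2e^{-2\Delta}(d-\rho)(d-2\rho)\Big\}<1.$$

**Remarks:** The observation-free rate from [1] is $\kappa(d+1-2\rho)$. The new rate is strictly smaller whenever $D\ge3$ and $\rho<1$. When $d-2\rho\ge2(1-\rho)e^{2\Delta}$, it equals $\kappa(d-1)$. This value is optimal, being an eigenvalue of the Jacobian at the symmetric fixed point of the zero-field Ising model.

*Proof.* Take $\lambda\equiv1$, $L\equiv\kappa$ and $c=e^{-2\Delta}$. The rows of $\Gamma^++\Gamma^-$ sum to $\kappa^2(d+1-2\rho)^2$, and $\Gamma^-$ vanishes on the diagonal. Off the diagonal, $\Gamma^+_{uv}=\kappa^2(D-2)\rho^2$ and $\Gamma^-_{uv}=2\kappa^2\rho(1-\rho)$. Thus $S^t$ is symmetric and non-negative, and all its row sums equal $\gamma^2$. □

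### 3.2 Convergence up to the uniqueness threshold

We next give conditions that do not rely on contraction. For $u\in\prod_{(s,t)\in E}[0,\kappa_{st}]$, define a quadratic form on $\mathbb R^V$ by

$$H_u(x)=\sum_sx_s^2-\sum_{(s,t)\in E}\rho_{st}\,\frac{2u_{st}x_sx_t-u_{st}^2(x_s^2+x_t^2)}{1-u_{st}^2}.$$

This is the reweighted form of the Bethe Hessian studied by Watanabe and Fukumizu [10]. Consider the condition

**(U)** $H_u$ is positive definite for every such $u$.

The next statement shows that (U) is the threshold for uniqueness. Its proof, in Appendix B, follows the convexity approach of [9, 10].

**Proposition 4.**

*(a) Condition (U) holds if $(d-1)\kappa<1$. It also holds if $M$, with $L_{ts}=\kappa_{ts}$, has spectral radius less than one.*

*(b) Under (U), the map $F\circ F$ has exactly one fixed point.*

*(c) If some $H_u$ takes a negative value, then an Ising model with the same graph and weights, and no larger edge strengths, has several fixed points.*

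To state the main theorem, define

$$\varphi(x)=\frac{xe^x-e^x+1}{e^x-1-x},\qquad\varphi(0)=1.$$

**Theorem 5.** *Let $d\ge1$. For arbitrary alphabets and node potentials, the algorithm converges globally under either of the following conditions.*

*(a) Condition (U) holds, and $(d-1)\,\kappa^2\,\varphi(\Delta)\,\varphi(d\Delta)<1$.*

*(b) For some $p>1$,*

$$\Big(1-\frac1d\Big)\Big(\frac p{p-1}+p\,\kappa^2e^{(p-1)\Delta}\Big)<1.$$

**Remarks:** The inequality in (a) is quadratic in $\kappa$. If $d\kappa$ stays bounded, its left side is $O(1/d)$. Whenever this inequality holds, Proposition 4 shows that Theorem 5(a) contains the observation-free condition of [1]. It also shows that no condition on the graph, weights and strengths can do better, except on the boundary of (U).

Condition (b) holds for all potentials when $d=1$. That case is close to known results, since a nodewise update is then a coordinate descent step on a convex bound [13, 16]. For $d>1$ the corresponding objective need not be monotone, and our proof uses only its boundedness.

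### 3.3 Proof of Theorem 5

We need two comparisons between relative entropies. The first is known [21]. Both are proved in Appendix C.

**Lemma 6.** *Let $\tau,\tau',\sigma$ be positive distributions on a finite set.*

*(a) The function $\varphi$ is increasing. If $\tau'\le e^x\tau$, then $\mathrm{KL}(\tau'\|\tau)\le\varphi(x)\,\mathrm{KL}(\tau\|\tau')$.*

*(b) If $\sigma\le e^\Delta\tau$ and $p>1$, then*

$$\mathrm{KL}(\tau'\|\tau)\le\frac p{p-1}\,\mathrm{KL}(\tau'\|\sigma)+p\,e^{(p-1)\Delta}\,\mathrm{KL}(\sigma\|\tau).$$

The proof compares iterates two steps apart. This reflects the observation, used by Ruozzi and Tatikonda [18], that parallel updates are alternating updates on the bipartite double cover.

Run (1) without normalizing the messages, and put $\ell_t(z)=\log\sum_ke^{h_t(k)}$. A superscript $n\ge1$ denotes evaluation at $z^n\in\mathbb B$.

*Step 1: data processing along an edge.* Define

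$$\pi^n_{ts}(i,k)=\exp\{\vartheta_{st}(i,k)+y^{n+1}_{st}(i)+y^n_{ts}(k)-\ell^{n+1}_s\}.$$

By (1), summing over $k$ gives $\tau_s^{n+1}$, so $\pi^n_{ts}$ is a probability distribution. Its marginal on $\mathcal X_t$ is

$$\sigma^n_{st}=\exp\{h^n_t+z^{n+2}_{st}-z^n_{st}-\ell^{n+1}_s\}.\tag{5}$$

The distributions $\pi^n_{ts}$ and $\pi^{n+1}_{st}$ have the same conditional law of $x_s$ given $x_t$, proportional to $\exp\{\vartheta_{st}(i,k)+y^{n+1}_{st}(i)\}$. This channel maps $\sigma^n_{st}$ to $\tau^{n+1}_s$, and maps $\tau^{n+2}_t$ to $\sigma^{n+1}_{ts}$. With sums over all directed edges, set

$$I_n=\sum\rho_{st}\mathrm{KL}(\sigma^n_{st}\|\tau^n_t),\qquad J_n=\sum\rho_{st}\mathrm{KL}(\tau^n_t\|\sigma^n_{st}),\qquad O_n=\sum\rho_{st}\mathrm{KL}(\tau^{n+2}_t\|\sigma^n_{st}).$$

Lemma 1(c) gives

$$I_{n+1}\le\kappa^2O_n.\tag{6}$$

By (2) and (5), we also have

$$|\log(\sigma^n_{st}/\tau^n_t)|\le\Delta,\qquad|\log(\tau^{n+2}_t/\tau^n_t)|\le d\Delta.\tag{7}$$

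*Step 2: balance at the nodes.* Equation (5) and the definition of $h_t$ imply

$$\sum_{s\in N(t)}\rho_{st}\log\frac{\sigma^n_{st}}{\tau^n_t}=\log\frac{\tau^{n+2}_t}{\tau^n_t}+\zeta^n_t,\tag{8}$$

where $\zeta^n_t=\ell^{n+2}_t+(d_t-1)\ell^n_t-\sum_s\rho_{st}\ell^{n+1}_s$ is a constant. These constants telescope:

$$\sum_t\zeta^n_t=\Phi^{n+1}-\Phi^n,\qquad\Phi(z):=\sum_t\big[\ell_t(F(z))-(d_t-1)\ell_t(z)\big].$$

Adding a constant $a$ to $z_{ut}$ raises $\ell_t(z)$ by $\rho_{ut}a$. It raises $\sum_s\ell_s(F(z))$ by $\sum_s\rho_{st}B^t_{su}a=(d_t-1)\rho_{ut}a$. Thus $\Phi$ does not depend on normalization. It is continuous on $\mathbb B$, so the sequence $\Phi^n$ is bounded.

Take the expectation of (8), first under $\tau^{n+2}_t$ and then under $\tau^n_t$, and sum over $t$. This gives

$$O_n=\sum_t(d_t-1)\,\mathrm{KL}(\tau^{n+2}_t\|\tau^n_t)-(\Phi^{n+1}-\Phi^n),\tag{9}$$

$$J_n=\sum_t\mathrm{KL}(\tau^n_t\|\tau^{n+2}_t)-(\Phi^{n+1}-\Phi^n).\tag{10}$$

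*Step 3: summability.* Assume (a), and put $A=(d-1)\varphi(d\Delta)$. By (7) and Lemma 6(a), the sum in (9) is at most $A$ times the sum in (10), and $J_n\le\varphi(\Delta)I_n$. With (6), this yields for $n\ge2$

$$O_n\le A\,\varphi(\Delta)\,\kappa^2\,O_{n-1}+(A-1)(\Phi^{n+1}-\Phi^n).$$

Assume instead (b). In (9), use $d_t-1\le(1-1/d)\sum_s\rho_{st}$, and apply Lemma 6(b) with $\sigma=\sigma^n_{st}$ to each term. With (6), this yields

$$O_n\le\Big(1-\frac1d\Big)\Big(\frac p{p-1}\,O_n+p\,\kappa^2e^{(p-1)\Delta}\,O_{n-1}\Big)-(\Phi^{n+1}-\Phi^n).$$

In each case the coefficients of the $O$ terms on the right add up to less than one. Summing over $n$ and using the boundedness of $\Phi^n$ gives $\sum_nO_n<\infty$. By (6), $I_n\to0$.

*Step 4: identification of the limit.* The marginals $\tau^n_t$ are bounded away from zero because $\mathbb B$ is compact. Hence $\sigma^n_{st}/\tau^n_t\to1$, and (5) gives $\operatorname{osc}(z^{n+2}_{st}-z^n_{st})\to0$. Every limit point of $(z^n)$ is therefore a fixed point of $F\circ F$.

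Condition (U) is assumed in case (a). In case (b), the bound $p/(p-1)+p\kappa^2\ge(1+\kappa)^2$ implies $(d-1)(1+\kappa)<d$. Thus $(d-1)\kappa<1$, and (U) holds again. By Proposition 4(b), there is only one possible limit point, and it is the unique fixed point of $F$. □

## 4 Sharp Thresholds for General Discrete Models

### 4.1 The critical weighted degree

Let $d^*(\Delta)$ be the supremum of all $d$ such that the algorithm converges globally on every model with weighted degrees at most $d$ and strengths at most $\Delta$. The graph, the alphabets, the weights and the node potentials are otherwise unrestricted.

For homogeneous zero-field Ising models on regular graphs, the spectral radius of $M$ is $\kappa(d+1-2\rho)$, and $\rho$ can be arbitrarily small. The condition of [1] therefore certifies only $d^*(\Delta)\ge\coth(\Delta/4)-1$.

**Theorem 7.**

*(a) For every $\Delta>0$, $\ \max\{1,\coth(\Delta/4)-1\}<d^*(\Delta)\le1+\coth(\Delta/4)$.*

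*(b) If $\Delta\le2\log(7/5)$, then $d^*(\Delta)=1+\coth(\Delta/4)$.*

*(c) As $\Delta\to\infty$,*

$$d^*(\Delta)=1+(1+o(1))\,\frac{\log\Delta}{\Delta}.$$

In part (b), the obstruction to convergence is the appearance of a second fixed point. In part (c), the fixed point is still unique, and the obstruction is a wave that travels around the alphabet.

### 4.2 An oscillating family

**Proposition 8.** *Let $G$ be $D$-regular with a proper edge coloring by $D$ colors. Give every edge the weight $\rho<1$, and suppose $\delta:=(D-1)\rho-1\in(0,1]$. For an integer $q\ge3$, put $w=e^{-\Delta/q}$ and $C=(18D)^{1/(1-\rho)}$. If*

$$w^\delta\le\tfrac1{100},\qquad wC\le\tfrac12,\qquad w^{\delta(q-2)}C\le\tfrac12,\tag{11}$$

*then some model on $G$, with $qD$ states per node and strengths at most $\Delta$, has a trajectory that does not converge.*

**Remarks:** With the other parameters fixed, (11) holds for all large $\Delta$. For example, the updates can oscillate on a toroidal lattice with even sides, $\rho=1/2$ and twelve states. The fixed point of that model is unique by Proposition 4.

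*Proof.* The states are pairs $(i,c)\in\mathbb Z_q\times\{1,\dots,D\}$, and we call $i$ the *position*. Node potentials are zero. On an edge of color $j$, call a state *marked* if $c=j$ and *plain* otherwise. Write $\langle\cdot\rangle$ for the residue in $\{0,\dots,q-1\}$. Define the symmetric kernel $e^{\vartheta_{st}}$ to equal

- $1$ between two marked states;
- $w^q$ between two plain states;
- $w^{\langle k+1-i\rangle}$ between a plain state at position $i$ and a marked state at position $k$.

*Strength.* The strength is the largest oscillation of a difference of two rows of $\vartheta_{st}$. We measure it in units of $\Delta/q$. The difference of two rows of the same type takes values in $\{a-q,0,a\}$ for some $0\le a<q$. A plain row minus a marked row takes values in $[-q,0]$. The strength is thus at most $\Delta$.

*Reduced recursion.* Suppose that every message $e^{z_{ts}}$ equals $U(i)$ on the plain states of its edge and $W(i)$ on the marked ones. Each state is marked for exactly one incident edge, so $e^{h_t}=U^{1+\delta}W^\rho$. Hence $e^{y_{ts}}$ equals $R:=U^\delta W^\rho$ on plain states and $T:=U^{1+\delta}W^{\rho-1}$ on marked states. The update preserves this form.

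At time $n$, index position $i$ by its *age* $\langle n-i\rangle$. Put $Z=\sum_bT(b)$, $\bar T=T/Z$ and $\bar R=(D-1)R/Z$. After division by $Z$, the new messages, indexed by their ages at time $n+1$, are

$$U'(a)=\sum_bw^{\langle a-b\rangle}\bar T(b)+w^q\sum_b\bar R(b),\qquad W'(a)=1+\sum_bw^{\langle b+2-a\rangle}\bar R(b).$$

*An invariant region.* We claim that the following bounds, for $0\le a<q$, are preserved:

$$U(0)\ge\tfrac12,\qquad U(a)\le2w^a,\qquad1\le W(a)\le C,\qquad W(0)\le2.\tag{12}$$

They imply $Z\ge T(0)\ge1/8$, and therefore

$$\bar T(b)\le32\,w^{(1+\delta)b},\qquad\bar R(b)\le16DC^\rho w^{\delta b}=\tfrac89\,Cw^{\delta b}.$$

Since $w^\delta\le1/100$, it follows that

$$\sum_{b\ge1}w^{-b}\bar T(b)\le\tfrac13,\qquad\sum_{b\ge b_0}\bar R(b)\le\tfrac9{10}\,Cw^{\delta b_0}.$$

We now check (12) for the new messages. First, $U'(0)\ge\bar T(0)\ge2/3$. Next, the bounds $w^{\langle a-b\rangle}\le w^{a-b}$ and $w^q\le w^{a+1}$ give

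$$U'(a)\le\big(\tfrac43+wC\big)w^a\le2w^a.$$

Also $1\le W'(a)\le1+\frac9{10}C\le C$. Finally, separating the terms with $b\le q-3$ from the last two gives

$$W'(0)\le1+w^2C+w^{\delta(q-2)}C\le2.$$

The initialization $U(a)=w^a$, $W\equiv1$ satisfies (12). Since $w\le1/100$, at every time $n$ the value of $U$ at position $n\bmod q$ is at least $25$ times its value at any other position. The messages therefore do not converge. □

### 4.3 Proof of Theorem 7

(a) Suppose $d>1+1/\kappa$, and take a regular graph with a common weight and weighted degree $d$. For $u\equiv\kappa$ we have $H_u(\mathbf 1)=|V|\,(1-d\kappa/(1+\kappa))<0$. Proposition 4(c) gives the upper bound.

Theorem 5(b) applies when $d>1$ is close enough to one, so $d^*(\Delta)>1$. This proves the lower bound for $\kappa\ge1/2$.

For $\kappa<1/2$, take $d=1/\kappa-1$. Then $(d-1)\kappa<1$ and $(d-1)\kappa^2=\kappa(1-2\kappa)\le1/8$. Moreover $\Delta\le\log9$, and $d\Delta\le4$ because $\operatorname{artanh}\kappa\le\kappa/(1-\kappa)$. Since $\varphi(\log9)<2.1$ and $\varphi(4)<3.4$, Theorem 5(a) applies. Both of its hypotheses persist for slightly larger $d$.

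(b) Here $\kappa\le1/6$. Let $1\le d<1+1/\kappa$, so that (U) holds and $(d-1)\kappa^2<1/6$. We have

$$d\Delta\le4(1+\kappa)\,\frac{\operatorname{artanh}\kappa}{\kappa}\le14\log(7/5)<4.72,$$

since the middle expression increases with $\kappa$. Now $\varphi(2\log(7/5))<1.26$ and $\varphi(4.72)<4$, so Theorem 5(a) applies. This matches the upper bound in (a).

(c) For the lower bound, take $p=1+(\log\Delta-2\log\log\Delta)/\Delta$ with $\Delta$ large. Then $(p-1)e^{(p-1)\Delta}\le1/\log\Delta$. Theorem 5(b) applies whenever

$$0\le d-1<\frac{p-1}{p\,(1+1/\log\Delta)}=(1-o(1))\,\frac{\log\Delta}\Delta.$$

For the upper bound, fix $\varepsilon>0$ and then fix $q$ with $(1+\varepsilon)(q-2)>q$. Put $d=1+(1+\varepsilon)(\log\Delta)/\Delta$, $D=\lceil\Delta\rceil$ and $\rho=d/D$. Let $G$ be the complete bipartite graph $K_{D,D}$. In the notation of Proposition 8,

$$\delta\Delta=(1+\varepsilon)\log\Delta-O(1),\qquad\log C=(1+o(1))\log\Delta.$$

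All three left sides in (11) tend to zero. Hence $d^*(\Delta)\le d$ for all large $\Delta$. □

## 5 Discussion

The spectral radius condition charges the reverse message on each edge as an extra source of error. For weak edges this charge can be removed entirely, and the parallel updates converge throughout the uniqueness region (U). For strong edges, uniqueness persists up to weighted degree two, while guaranteed convergence ends at about $1+(\log\Delta)/\Delta$.

Several questions remain open. We have not determined $d^*(\Delta)$ for intermediate strengths. The alphabets used in Theorem 7(c) grow with $\Delta$, so the threshold for a fixed alphabet may be larger. Theorem 5, unlike Theorem 2, gives no rate and takes no advantage of observations. Finally, when all weights equal one there is no reverse message to cancel, and Theorem 2 gains nothing over the earlier conditions.

## A Proof of Lemma 1

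(a) The log odds of any event under two rows of $K$ differ by at most $\Delta$. The logistic function increases by at most $\tanh(\Delta/4)$ over an interval of that length.

(b) Let $Pf=\mathbb E[f(Y)\mid X]$. Its adjoint $P^*$ is conditional expectation given $Y$. By (a), each contracts oscillation by the factor $\kappa$. Every eigenvalue of the self-adjoint operator $P^*P$ on mean-zero functions is therefore at most $\kappa^2$.

(c) Put $\mu_r=\mu+r(\mu'-\mu)$ and $f_r=(\mu'-\mu)/\mu_r$. Taylor's formula gives

$$\mathrm{KL}(\mu'\|\mu)=\int_0^1(1-r)\operatorname{Var}_{\mu_r}f_r\,dr.$$

In the same formula for $\mu'K$ and $\mu K$, the function $f_r$ is replaced by $\mathbb E[f_r(X)\mid Y]$, where $X\sim\mu_r$. Changing the law of $X$ leaves the strength unchanged, so (b) applies for every $r$. □

## B Proof of Proposition 4

Write $g_u(a,b)=(2uab-u^2(a^2+b^2))/(1-u^2)$.

(a) For $0\le u\le\kappa$ we have $g_u(a,b)\le\frac\kappa{1+\kappa}(a^2+b^2)$, which proves the first claim.

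If (U) fails, then by continuity from $u=0$ the matrix of some $H_u$ has a null vector $x\ne0$. Put $\xi_{ts}=(u_{st}x_t-u_{st}^2x_s)/(1-u_{st}^2)$. The null vector equation reads $x_s=\sum_t\rho_{st}\xi_{ts}$, so $\xi\ne0$. Moreover,

$$\xi_{ts}=u_{st}(x_t-\xi_{st})=u_{st}\sum_vB^t_{sv}\xi_{vt}.$$

Hence $|\xi|\le M|\xi|$, and the spectral radius of $M$ is at least one.

(b) *A superadditive bound.* For $a,b\ge0$, let $\bar g_{st}(a,b)=\max_{0\le u\le\kappa_{st}}g_u(a,b)$. We claim that for real sequences $(a_i)$ and $(b_i)$,

$$\sum_i\bar g_{st}(|a_i|,|b_i|)\le\bar g_{st}(\|a\|_2,\|b\|_2).\tag{13}$$

This is trivial if $\kappa_{st}=0$. Otherwise, write $g_u(a,b)=a^2-(a-ub)^2/(1-u^2)$. For $a\le b$ with $b>0$, the maximum occurs at $u=\min\{\kappa_{st},a/b\}$. Thus $\bar g_{st}(\sqrt r,1)$ equals $r$ for $r\le\kappa_{st}^2$, equals $1$ for $r\ge\kappa_{st}^{-2}$, and equals $g_{\kappa_{st}}(\sqrt r,1)$ in between. Its derivative in $r$ is continuous and non-increasing. So $\bar g_{st}(\sqrt r,\sqrt{r'})$ is concave and homogeneous of degree one, and hence superadditive. This proves (13).

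Condition (U) implies that

$$Q(x):=\sum_sx_s^2-\sum_{(s,t)\in E}\rho_{st}\,\bar g_{st}(x_s,x_t)>0\quad\text{for all non-zero }x\ge0.\tag{14}$$

*Uniqueness for $F$ under (14).* Let $\mu=(\mu_s)$ be positive node distributions. On each edge there is a unique distribution of the form $\exp\{\vartheta_{st}(i,k)+a(i)+b(k)\}$ with marginals $\mu_s$ and $\mu_t$ [22]. The functions $a,b$ are unique up to constants. They depend smoothly on $\mu$, since the mean map of a minimal exponential family has a non-singular derivative.

Set $\hat z_{ts}(\mu)=\log\mu_s-a$ and $\hat z_{st}(\mu)=\log\mu_t-b$. Up to constants, these are the unique solutions of

$$\hat z_{ts}(i)=\log\sum_k\exp\{\vartheta_{st}(i,k)+\log\mu_t(k)-\hat z_{st}(k)\}\tag{15}$$

and of the same equation with $s,t$ exchanged. The fixed points of $F$ are therefore exactly the vectors $\hat z(\mu)$ for which

$$\Psi_s(\mu):=\log\mu_s-\sum_t\rho_{st}\hat z_{ts}(\mu)$$

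equals $\theta_s$, up to a constant, at every node.

Suppose that $\tau\ne\tau'$ are two solutions, and let $\mu$ move along the segment between them. The derivative of $\log\mu_s$ is $\eta_s=(\tau'_s-\tau_s)/\mu_s$. Let $\xi_{ts}$ be the derivative of $\hat z_{ts}$, centered under $\mu_s$. Differentiating (15) gives

$$\xi_{ts}=P(\eta_t-\xi_{st}),\qquad\xi_{st}=P^*(\eta_s-\xi_{ts}),$$

where $P$ is conditional expectation under the edge distribution. It acts between the mean-zero subspaces of $L^2(\mu_t)$ and $L^2(\mu_s)$, and its singular values $u_i$ are at most $\kappa_{st}$ by Lemma 1(b).

Solve these equations in singular bases, padding with zeros if the dimensions differ. Together with (13), this gives

$$\langle\eta_s,\xi_{ts}\rangle+\langle\eta_t,\xi_{st}\rangle=\sum_ig_{u_i}(\eta_{s,i},\eta_{t,i})\le\bar g_{st}(\|\eta_s\|,\|\eta_t\|).\tag{16}$$

The derivative of $\sum_s\sum_i(\tau'_s-\tau_s)(i)\,\Psi_s(\mu)(i)$ along the segment is thus at least $Q((\|\eta_s\|)_s)>0$. But this function takes the same value at both ends, a contradiction.

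*Uniqueness for $F\circ F$.* Copy the model to the double cover. Its nodes are $V\times\{0,1\}$, and $(s,0)$ is joined to $(t,1)$ whenever $s$ and $t$ are adjacent. By (13), the function $Q$ of the cover satisfies

$$Q_{\mathrm{cover}}(x,x')\ge Q\big((\sqrt{x_s^2+x_s'^2})_s\big).$$

So (14) holds on the cover, which has a unique fixed point. Any fixed point $z$ of $F\circ F$ yields a fixed point on the cover, by sending the messages $z$ into one side and $F(z)$ into the other. Hence $z$ is unique.

(c) Take the zero-field Ising model with $\tanh(J_{st}/\rho_{st})=u_{st}$. Consider

$$\mathcal F(\mu)=\sum_s\sum_i\mu_s(i)\log\mu_s(i)+\sum_{(s,t)\in E}\min_\pi\big\{\rho_{st}\mathrm{KL}(\pi\|\mu_s\otimes\mu_t)-\mathbb E_\pi\theta_{st}\big\},$$

where $\pi$ ranges over couplings of $\mu_s$ and $\mu_t$. The minimizing coupling is the one used in (b). By the envelope theorem, the gradient of $\mathcal F$ is $\Psi$, so interior critical points give fixed points.

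The edge terms have bounded gradients by (15), whereas the entropy terms have infinite slope at the boundary. Hence $\mathcal F$ attains its minimum in the interior. The uniform distributions form a critical point by symmetry. By the equality in (16), the Hessian there, as a function of the node means, is $H_u$. This critical point is therefore not a minimum, and there are at least two fixed points. □

## C Proof of Lemma 6

(a) Put $f(r)=re^r-e^r+1$ and $g(r)=e^r-1-r$. With $r=\log(\tau'/\tau)$, the two divergences are $\mathbb E_\tau f(r)$ and $\mathbb E_\tau g(r)$. The ratio $f'/g'=r/(1-e^{-r})$ is increasing. Since $\varphi(r)=f(r)/g(r)$ is the average of this ratio between $0$ and $r$ with weight $|g'|$, it is increasing too. Thus $f(r)\le\varphi(x)g(r)$ for $r\le x$.

(b) Write $k(a,b)=a\log(a/b)-a+b$. For fixed $b$, the function $a\mapsto k(a,1)-\frac p{p-1}k(a,b)$ is concave. Its maximum, at $a=b^p$, equals

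$$\frac{b^p-pb+p-1}{p-1}.$$

Both this expression and $k(b,1)$ vanish at $b=1$, together with their first derivatives. Their second derivatives are $pb^{p-2}$ and $1/b$. For $b\le e^\Delta$, the maximum is therefore at most $p\,e^{(p-1)\Delta}k(b,1)$. Substitute $a=\tau'/\tau$ and $b=\sigma/\tau$, and take expectations under $\tau$. □
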